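\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\pp}{\mathcal{P}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cod}{\stackrel{\mathcal D}{\longrightarrow}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the CUSUM limit theorem for second order characteristics in non-stationary time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A test for a constant variance in a time series with unknown trend can be built from nonparametric residuals. Dette, Wu and Zhou (2015) showed that for piecewise locally stationary errors the CUSUM statistic of squared local linear residuals has the same limit as that of the squared errors. Their proof requires a detailed analysis of a quadratic form in dependent variables.

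This paper proves the theorem by one dyadic decomposition and the Cauchy--Schwarz inequality. The dependence enters the comparison of residuals and errors only through the standard maximal inequality for linear sums. The proof needs fewer moments and allows more bandwidths. The same estimate gives the limit of the CUSUM statistic for the lag $k$-correlation, also if the variance jumps at an unknown time. This limit agrees with the one stated by Dette, Wu and Zhou if the correlation is zero. Otherwise their statement needs a correction, as an autoregressive example shows.
\end{abstract}

\section{Introduction}\label{sec1}

Cumulative sums have been used to detect structural breaks since \cite{page} [see \cite{aue} for a survey]. \cite{inclan} applied them to squared observations in order to test the hypothesis
\begin{equation}\label{H0}
H_0:\ \operatorname{Var}(Y_1)=\dots=\operatorname{Var}(Y_n)
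\end{equation}
for independent data. \cite{dwz15} considered the situation where both the mean and the dependence structure may vary in time under $H_0$. They removed the trend by a local linear fit and proved in their Theorem 3.1 that this step does not affect the limit of the CUSUM statistic. This is the central result of their paper, and their results on correlations and on relevant changes build on its proof.

The difficulty is caused by a single term. If $e_j$ are the errors and $w_{js}$ the smoothing weights, one has to show that
\begin{equation}\label{cross}
\max_{1\le i\le n}\Big|\sum_{j=1}^i e_jd_j\Big|=o_p(\sqrt n),\qquad\text{where } d_j=\sum_{s=1}^n w_{js}e_s .
\end{equation}
A term by term bound fails because $d_j$ is of larger order than $n^{-1/2}$. Martingale inequalities do not apply directly because $d_j$ involves future errors. \cite{dwz15} expand the estimator separately in the interior and at the boundary, replace each factor of the quadratic form by an $m$-dependent approximation, bound the martingale projections of the products, and finally estimate the expectation. Several of these steps adapt arguments of \cite{wu05}, \cite{zhouwu} and \cite{zhou14}. The journal version \citep{dwz19} concentrates on correlations, and we know of no different proof for this statistic. In related work, \cite{lizhao} developed a uniform theory for weighted quadratic forms in order to test for changes in autocovariances. \cite{mies} avoids the problem by using another statistic, based on a one-sided and lagged pilot estimator, so that the two factors decouple.

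The present paper proves \eqref{cross} without studying the joint distribution of the two factors. Let $h$ be the half-width of the smoothing window, counted in observations. Over a block of $\ell$ indices, the partial sums of $e_j$ are of order $\sqrt\ell$, while $d_j$ moves by an amount of order $\sqrt\ell/h$. There are $n/\ell$ blocks, so the scale $\ell$ contributes $n/h$. Adding the scales $\ell=1,2,4,\dots,h$ gives the bound $(n/h)\log n$. This is the dyadic form of the classical estimate of \cite{young} for Stieltjes integrals, used at the critical exponents $1/2$ and $1/2$, where it loses a logarithm as in the Rademacher--Menshov inequality. Our contribution is the observation that this device can replace the whole analysis of the quadratic form.

Section \ref{sec2} describes the model. Section \ref{sec3} states the theorem for the variance and a corrected theorem for the lag $k$-correlation. Both are proved in Section \ref{sec4}. Section \ref{sec5} contains proofs of three standard facts, among them the invariance principle for the true errors, which \cite{dwz15} take from \cite{zhou13}. The only outside results we use are the inequalities of Doob and Burkholder, the ergodic theorem and the martingale functional central limit theorem. We do not discuss the bootstrap or relevant changes.

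\section{Piecewise locally stationary errors}\label{sec2}

We first fix the notation. Let $\{\varepsilon_i\}_{i\in\mathbb Z}$ be i.i.d.\ and put $\FF_i=(\dots,\varepsilon_{i-1},\varepsilon_i)$. The sequence $\FF_i^*$ is obtained from $\FF_i$ by replacing $\varepsilon_0$ with an independent copy. We write $\|X\|_p=(\E|X|^p)^{1/p}$ and $\pp_iX=\E(X|\FF_i)-\E(X|\FF_{i-1})$. The letter $C$ stands for constants that depend neither on $n$ nor on running indices, and all bounds are meant for large $n$. The observations are
\[
Y_i=\mu(t_i)+e_i,\qquad t_i=i/n,\quad i=1,\dots,n .
\]

\begin{definition}[\citealp{zhou13}]
The errors are \emph{piecewise locally stationary} with break points $0=\tau_0<\dots<\tau_{r+1}=1$ if $e_i=G(t_i,\FF_i)$, where $G(t,\cdot)=G_j(t,\cdot)$ for $t\in(\tau_j,\tau_{j+1}]$ and $G_0,\dots,G_r$ are measurable filters.
\end{definition}

For a given $\iota>4$ we use the following conditions.
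\begin{description}
\item[(A1)] The errors are centered, and $\|G(t,\FF_0)-G(s,\FF_0)\|_\iota\le C|t-s|$ whenever $s$ and $t$ lie in the same interval $(\tau_j,\tau_{j+1}]$.
\item[(A2)] The function $\mu$ has a bounded second derivative on $[0,1]$.
\item[(A3)] $\sup_t\|G(t,\FF_0)\|_\iota<\infty$.
\item[(A4)] $\sup_t\|G(t,\FF_l)-G(t,\FF_l^*)\|_\iota\le C\chi^l$ for some $\chi\in(0,1)$ and all $l\ge0$.
\item[(K)] The kernel $K$ is symmetric, Lipschitz continuous on $[-1,1]$, zero elsewhere, and has integral one. With $z(x)=(1,x)^T$, the matrix $\int_{-y}^1K(x)z(x)z(x)^Tdx$ is invertible for every $y\in[0,1]$.
\end{description}
The variance function is $\sigma^2(t)=\operatorname{Var}G(t,\FF_0)$. It is left continuous by (A1). The long run variance function of a filter $H$ is
\[
\kappa_H^2(t)=\sum_{l\in\mathbb Z}\operatorname{cov}\big(H(t,\FF_l),H(t,\FF_0)\big).
\]
We denote by $U_H$ the continuous centered Gaussian process with covariance function $\int_0^{\min(s,t)}\kappa_H^2(u)\,du$, and we put $\mathcal K_H=\sup_{0<t<1}|U_H(t)-tU_H(1)|$.

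\begin{remark}
\cite{dwz15} assume in addition that $\iota\ge8$, that $\ddot\mu$ is Lipschitz continuous, that $K\in\mathcal C^2([-1,1])$ and that the long run variance is bounded away from zero. The invertibility in (K) is automatic for $K\ge0$. It says that the local linear fit does not degenerate at the boundary, and it is implicit in their proof, which divides by the determinant of this matrix. The kernel may jump at $\pm1$.
\end{remark}

\section{Limit theorems for the second order structure}\label{sec3}

Let $\hat\mu(t)$ be the local linear estimator with bandwidth $b_n$, that is, the intercept in the least squares fit of $Y_i$ on $(1,t_i-t)$ with weights $K((t_i-t)/b_n)$. The residuals are $\hat e_i=Y_i-\hat\mu(t_i)$. We set $e_i=\hat e_i=0$ for $i\notin\{1,\dots,n\}$ and assume
\begin{equation}\label{bw}
nb_n^8\to0,\qquad nb_n^2/\log^2n\to\infty .
\end{equation}

\subsection{Changes in the variance}

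Put $S_i=\sum_{j\le i}e_j^2$ and $\hat S_i=\sum_{j\le i}\hat e_j^2$. The test statistic for \eqref{H0} is
\[
\hat T_n=\max_{1\le i\le n}\Big|\hat S_i-\frac in\hat S_n\Big| .
\]

\begin{theorem}\label{thm1}
Suppose that (A1)--(A4) hold for some $\iota>4$ and that (K) and \eqref{bw} are satisfied. Then
\begin{equation}\label{oracle}
\E\max_{1\le i\le n}|\hat S_i-S_i|\le C\big(b_n^{-1}\log n+nb_n^4\big)=o(\sqrt n).
\end{equation}
Under the hypothesis \eqref{H0} we have $\hat T_n/\sqrt n\cod\mathcal K_{G^2}$.
\end{theorem}

This contains Theorem 3.1 of \cite{dwz15}, whose conditions $nb_n^6\to0$ and $nb_n^3\to\infty$ imply \eqref{bw}. The proof is given in Section \ref{sec41}.

\subsection{Changes in the lag $k$-correlation}

Fix $k\ge1$, assume $\inf_t\sigma^2(t)>0$, and consider the hypothesis
\begin{equation}\label{H0c}
H_0:\ \operatorname{corr}(Y_i,Y_{i+k})\text{ does not depend on } i .
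\end{equation}
If $i/n\to t$ and $t$ is not a break point, this correlation tends to $\operatorname{corr}(G(t,\FF_0),G(t,\FF_k))$. Under \eqref{H0c} this left continuous function of $t$ is therefore a constant, which we call $\rho$. The test statistic is
\[
\hat T_n^c=\max_{1\le i\le n}\Big|\sum_{j=1}^i\hat W_j-\frac in\sum_{j=1}^n\hat W_j\Big|,\qquad
\hat W_j=\frac{\hat e_j\hat e_{j+k}}{\hat\sigma^2(t_j)} .
\]
Following \cite{dwz15} we distinguish two situations.
\begin{itemize}
\item[(i)] The function $\sigma^2$ has a bounded second derivative on $(0,1)$, and $\hat\sigma^2$ is the local linear fit to $\hat e_1^2,\dots,\hat e_n^2$ with bandwidth $c_n$.
\item[(ii)] The function $\sigma^2$ jumps at a point $\tilde t\in[\zeta,1-\zeta]$, where $\zeta>0$, and has a bounded second derivative on either side. Let $L=\lfloor n^\alpha\rfloor$ with $4/(\iota+4)<\alpha<1/2$, and let $i^*$ maximize the absolute value of
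\[
\mathcal M(i)=\frac1L\Big(\sum_{j=i-L+1}^i\hat e_j^2-\sum_{j=i}^{i+L-1}\hat e_j^2\Big),\qquad
\lfloor n\zeta\rfloor\le i\le n-\lfloor n\zeta\rfloor+1 .
\]
The fit $\hat\sigma^2$ is computed as in (i), but separately for $j\le i^*$ and $j>i^*$.
\end{itemize}

\begin{theorem}\label{thm2}
Suppose that (A1)--(A4) hold for some $\iota\ge8$, that (K) and \eqref{bw} are satisfied, and that $nc_n^4\to0$ and $nc_n^2/\log^2n\to\infty$. Under the hypothesis \eqref{H0c} we have $\hat T_n^c/\sqrt n\cod\mathcal K_H$ in both situations (i) and (ii), where
\begin{equation}\label{filter}
H(t,\FF_k)=\frac{G(t,\FF_0)G(t,\FF_k)-\rho\,G^2(t,\FF_0)}{\sigma^2(t)} .
\end{equation}
\end{theorem}

The bandwidth conditions in Theorem 3.3 of \cite{dwz15} give $nb_n^6\to0$, $nb_n^4\to\infty$, $nc_n^4\to0$ and $nc_n^{5/2}\to\infty$, and their Lemma 3.1 takes $4/\iota<\alpha<1/2$. All these choices are covered by Theorem \ref{thm2}.

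\begin{remark}
Theorem 3.3 of \cite{dwz15} and Theorem 3.1 of \cite{dwz19} state the limit without the term $\rho\,G^2$ in \eqref{filter}. For $\rho=0$ there is no difference, but in general the term cannot be dropped. Consider the stationary process $e_j=\rho e_{j-1}+\sqrt{1-\rho^2}\,\varepsilon_j$ with standard normal innovations, and let $k=1$. Then $H(t,\FF_{j+1})=\sqrt{1-\rho^2}\,e_j\varepsilon_{j+1}$ is a martingale difference sequence, so that $\kappa_H^2=1-\rho^2$. The long run variance of $e_je_{j+1}$ is
\[
\sum_{l\in\mathbb Z}\big(\rho^{2|l|}+\rho^{|l+1|+|l-1|}\big)=\frac{1+4\rho^2-\rho^4}{1-\rho^2}.
\]
For $\rho=1/2$ the two values are $3/4$ and $31/12$, so the two limits are different multiples of the supremum of the modulus of a Brownian bridge.

In the proof of \cite{dwz15} the term is lost where a centered double sum of the products $e_ie_{i+k}(e_j^2-\E e_j^2)$ is bounded by $O_p(c_n^{-1})$. The mean of $e_ie_{i+k}$ gives this sum a linear part of order $\sqrt n$. The filter \eqref{filter} is the one suggested by the delta method and by the formula of \cite{bartlett}. The delta method variance also appears for the linearized statistic of \cite{mies}, and effects of preliminary estimation on correlation tests are studied by \cite{demwied}.
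\end{remark}

\section{Proofs of the main results}\label{sec4}

For a sequence $x_1,\dots,x_n$ we use the norm
\[
\M[x_j]=\max_{1\le i\le n}\Big|\sum_{j=1}^ix_j\Big| .
\]
Let $p\ge2$. We call a centered array $X_1,\dots,X_n$ \emph{$p$-regular} if, for a fixed integer $k$, each $X_j$ is $\FF_{j+k}$-measurable and $\|\pp_{j+k-l}X_j\|_p\le C\chi^l$ for all $l\ge0$. By Lemma \ref{lemmax} the errors are $\iota$-regular, and every $p$-regular array satisfies
\begin{equation}\label{max}
\big\|\M[a_jX_j]\big\|_p\le C\Big(\sum_ja_j^2\Big)^{1/2}\qquad\text{for all deterministic }a_j .
\end{equation}
The local linear fit with bandwidth $h/n$ maps data $x_1,\dots,x_n$ to fitted values $\sum_sw_{js}x_s$. Here and below $h\to\infty$ and $h/n\to0$. By Lemma \ref{lemw},
\begin{equation}\label{w2}
\sum_sw_{js}^2\le\frac Ch,\qquad\sum_s(w_{js}-w_{j's})^2\le\frac{C|j-j'|}{h^2}.
\end{equation}

\subsection{Proof of Theorem \ref{thm1}}\label{sec41}

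In the next two propositions the numbers $a_j\in[-1,1]$ are deterministic and vanish outside a set of $N$ consecutive indices. Theorem \ref{thm1} needs only $a_j\equiv1$ and $N=n$.

\begin{proposition}\label{prop1}
Let $(X_j)$ and $(Z_j)$ be $p$-regular arrays and let $d_j=\sum_sw_{js}Z_s$. Then
\[
\big\|\M[a_jX_jd_j]\big\|_{p/2}\le C\Big(1+\frac{N\log n}h\Big).
\]
\end{proposition}

\begin{proof}
From \eqref{max} and \eqref{w2} we obtain
\begin{equation}\label{d}
\|d_j\|_p\le Ch^{-1/2},\qquad\|d_j-d_{j'}\|_p\le C|j-j'|^{1/2}/h .
\end{equation}
Choose $m$ with $h\le2^m<2h$. For $l=0,\dots,m$ cut the index set into consecutive blocks of length $2^l$, the last of which may be shorter. Let $j_l$ be the first index of the block of level $l$ that contains $j$. Since $j_0=j$,
\[
d_j=\sum_{l=0}^md_j^{(l)},\qquad\text{where } d_j^{(l)}=d_{j_l}-d_{j_{l+1}}\ \ (l<m),\qquad d_j^{(m)}=d_{j_m}.
\]
On a block $B$ of level $l$ the sequence $d^{(l)}_j$ takes a single value $d_B^{(l)}$. Hence
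\[
\M[a_jX_jd_j]\le\sum_{l=0}^m\ \sum_{B\text{ of level }l}|d_B^{(l)}|\;\M[a_jX_j\one_B(j)] .
\]
The two factors have $\mathcal L_p$-norms at most $C2^{l/2}/h$ and $C2^{l/2}$, by \eqref{d} and \eqref{max}. At most $N2^{-l}+2$ blocks of level $l$ contribute. The Cauchy--Schwarz inequality now gives
\[
\big\|\M[a_jX_jd_j]\big\|_{p/2}\le C\sum_{l=0}^m(N2^{-l}+2)\frac{2^l}h\le C\Big(\frac{(m+1)N}h+1\Big).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop2}
Let $\eta_n=\log n/(nb_n)+b_n^4$. Under the assumptions of Theorem \ref{thm1} we have, for every fixed $k\ge0$,
\[
\big\|\M[a_j(\hat e_j\hat e_{j+k}-e_je_{j+k})]\big\|_{\iota/2}\le C(1+N\eta_n).
\]
\end{proposition}

\begin{proof}
Take $h=nb_n$ and write $f_j=e_j-\hat e_j=d_j+\beta_j$. Here $d_j=\sum_sw_{js}e_s$, and the deterministic bias satisfies $|\beta_j|\le Cb_n^2$ by \eqref{bias}. By \eqref{d},
\begin{equation}\label{f}
\|f_j\|_\iota^2\le C\eta_n .
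\end{equation}
The summands vanish for $j>n-k$, and otherwise
\[
\hat e_j\hat e_{j+k}-e_je_{j+k}=f_jf_{j+k}-(e_j\beta_{j+k}+e_{j+k}\beta_j)-(e_jd_{j+k}+e_{j+k}d_j).
\]
The first term contributes at most $CN\eta_n$ by \eqref{f}. The second contributes at most $C\sqrt Nb_n^2\le C(1+Nb_n^4)$ by \eqref{max}. The third is bounded by Proposition \ref{prop1} with $X_j=e_{j-k}$ (after a shift of the index) and with $X_j=e_{j+k}$.
\end{proof}

The case $k=0$, $a_j\equiv1$ of Proposition \ref{prop2} is \eqref{oracle}, because \eqref{bw} means that $\eta_n=o(n^{-1/2})$. Under \eqref{H0} we have $\E S_i=\frac in\E S_n$, and consequently
\[
\hat T_n=\max_{1\le i\le n}\Big|S_i-\E S_i-\frac in(S_n-\E S_n)\Big|+o_p(\sqrt n).
\]
The invariance principle in Lemma \ref{lemclt}, applied to $H=G^2$, and the continuous mapping theorem complete the proof of Theorem \ref{thm1}. \hfill$\Box$

\begin{remark}
Under the original condition $nb_n^3\to\infty$ even one block length suffices. Replace $d_j$ by its value at the start of a block of length $\ell=\lceil\sqrt h\,\rceil$, and bound the resulting error term by term. Then \eqref{max} and \eqref{d} give
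\[
\E\,\M[e_jd_j]\le C\Big(\frac n{\sqrt{\ell h}}+\frac{n\sqrt\ell}h\Big)\le C\sqrt n\,(nb_n^3)^{-1/4}.
\]
\end{remark}

\subsection{Proof of Theorem \ref{thm2}}

We write $x_j\approx y_j$ if $\M[x_j-y_j]=o_p(\sqrt n)$. Put $g=nc_n$ and
\[
v_j=\sigma^2(t_j),\quad Z_j=e_j^2-v_j,\quad q_j=\hat e_j^2-e_j^2,\quad Q_j=e_je_{j+k},\quad\hat Q_j=\hat e_j\hat e_{j+k}.
\]
The arrays $Z_j$ and $Q_j-\E Q_j$ are $\iota/2$-regular by Lemma \ref{lemmax}. Let $\omega(\ell)$ be the largest modulus of a sum of at most $\ell$ consecutive $Z_j$. Such a sum meets at most two blocks $B$ of a partition into blocks of length $\lceil\ell\rceil$. Hence $\omega(\ell)^p\le4^p\sum_B\M[Z_j\one_B(j)]^p$, and \eqref{max} yields
\begin{equation}\label{omega}
\|\omega(\ell)\|_p\le C(n/\ell)^{1/p}\ell^{1/2}\qquad(1\le\ell\le n,\ 2\le p\le\iota/2).
\end{equation}

\subsubsection{No jump, or a jump at a known location}

In situation (i) there is one \emph{segment}, $\{1,\dots,n\}$. In situation (ii) the segments are $\{1,\dots,i_0\}$ and $\{i_0+1,\dots,n\}$, where $i_0=\lfloor n\tilde t\rfloor$. Let $\bar x_j=\sum_su_{js}x_s$ denote the local linear fit with bandwidth $c_n$, computed within the segment of $j$. By Lemma \ref{lemw}, the bounds \eqref{w2} and therefore Proposition \ref{prop1} hold on each segment with $h=g$. Put $\hat v_j=\sum_su_{js}\hat e_s^2$ and
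\[
\Delta_j=\hat v_j-v_j=\bar Z_j+\bar q_j+(\bar v_j-v_j).
\]
Proposition \ref{prop2} with lag $0$ and $a_s=gu_{js}/C$ gives $\|\bar q_j\|_4\le C(g^{-1}+\eta_n)$, and \eqref{bias} gives $|\bar v_j-v_j|\le Cc_n^2$. Together with \eqref{d} and \eqref{f} this shows that, uniformly in $j$,
\begin{equation}\label{rates}
\|\Delta_j-\bar Z_j\|_4=o(n^{-1/2}),\qquad\|\Delta_j\|_4+\|q_j\|_4+\|\hat Q_j-Q_j\|_4=o(n^{-1/4}).
\end{equation}
Summing fourth moments, we find $\max_j(|\Delta_j|+|q_j|)=o_p(1)$. In particular $\min_j\hat v_j\ge\inf\sigma^2/2$ with probability tending to one.

Now use the identity $1/\hat v_j=1/v_j-\Delta_j/v_j^2+\Delta_j^2/(v_j^2\hat v_j)$. By \eqref{rates}, the sums over $j$ of $|\hat Q_j|\Delta_j^2$, of $|(\hat Q_j-Q_j)\Delta_j|$ and of $|Q_j(\Delta_j-\bar Z_j)|$ have expectations $o(\sqrt n)$. This gives the first relation in
\begin{equation}\label{lin}
\frac{\hat Q_j}{\hat v_j}\approx\frac{\hat Q_j}{v_j}-\frac{Q_j\bar Z_j}{v_j^2}\approx\frac{Q_j}{v_j}-\frac{(\E Q_j)\bar Z_j}{v_j^2}\approx\frac{Q_j-\rho\bar Z_j}{v_j}.
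\end{equation}
The second follows from Proposition \ref{prop2} and from Proposition \ref{prop1} with $X_j=Q_j-\E Q_j$, since $c_n^{-1}\log n=o(\sqrt n)$. For the third, note that by (A1)
\begin{equation}\label{freeze}
\|Q_j-G(t_j,\FF_j)G(t_j,\FF_{j+k})\|_2\le C/n,
\end{equation}
and hence $|\E Q_j-\rho v_j|\le C/n$, for all but a bounded number of indices $j$.

Next we show that $\bar Z_j\approx Z_j$. The indices within distance $g$ of an end of their segment form at most four intervals. They contribute $O_p(\sqrt g)$ to $\M[\bar Z_j-Z_j]$, by \eqref{d} and \eqref{max}. For the other indices, $u_{j,j+l}=u_l$ does not depend on $j$, and $\sum_lu_l=1$, $\sum_l|u_l|\le C$. For every interval $J$ of such indices,
\[
\Big|\sum_{j\in J}(\bar Z_j-Z_j)\Big|=\Big|\sum_{|l|\le g}u_l\sum_{j\in J}(Z_{j+l}-Z_j)\Big|\le C\omega(g),
\]
because the inner sum telescopes. By \eqref{omega}, $\omega(g)=O_p(\sqrt n\,c_n^{1/4})$, which proves the claim.

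The sequence $1/v_j$ is bounded and has bounded variation, so summation by parts gives $\bar Z_j/v_j\approx Z_j/v_j$. With \eqref{lin} and \eqref{freeze} we arrive at
\begin{equation}\label{exp}
\frac{\hat Q_j}{\hat v_j}-\rho\approx\frac{Q_j-\rho e_j^2}{v_j}\approx H(t_j,\FF_{j+k}).
\end{equation}
The array on the right is centered and has the same law as $(H(t_j,\FF_j))_j$. The constant $\rho$ cancels in the CUSUM statistic. Lemma \ref{lemclt} therefore proves the assertion with $\hat v_j$ in place of $\hat\sigma^2(t_j)$. In situation (i) these two estimators coincide.

\subsubsection{A jump at an unknown location}

Replacing $\hat e_j^2$ by $v_j$ changes each $\mathcal M(i)$ by at most $2\max_j|q_j|+2\omega(L)/L$. This is $o_p(1)$ by \eqref{omega} with $p=\iota/2$, because $\alpha>4/(\iota+4)$. After the replacement, $\mathcal M(i)$ is $O(L/n)$ for $|i-i_0|>L$, while $|\mathcal M(i_0)|$ tends to the size of the jump. Hence $|i^*-i_0|\le L$ with probability tending to one, and we work on this event. Note that $L=o(\sqrt n)$ and $L=o(g)$.

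If $|j-i_0|>2g$, then $\hat\sigma^2(t_j)=\hat v_j$. For the remaining $j$ put $j'=\min(j,i_0)$ if $j\le i^*$, and $j'=\max(j,i_0+1)$ if $j>i^*$. Then $|j-j'|\le L$, and $j'=j$ unless $|j-i_0|\le L$. The windows of the fits $\hat\sigma^2(t_j)$ and $\hat v_{j'}$ differ only inside the deterministic set $E$ of indices within distance $L$ of $i_0-g$, $i_0$ or $i_0+g$. By \eqref{wdiff},
\[
|\hat\sigma^2(t_j)-\hat v_{j'}|\le R:=\frac{CL}{g^2}\sum_{|s-i_0|\le3g}\hat e_s^2+\frac Cg\sum_{s\in E}\hat e_s^2,\qquad\E R\le\frac{CL}g\to0 .
\]
With probability tending to one, the values $\hat\sigma^2(t_j)$ are thus bounded away from zero as well, and then
\[
\sum_j\Big|\hat W_j-\frac{\hat Q_j}{\hat v_j}\Big|\le CR\sum_{|j-i_0|\le2g}|\hat Q_j|+C\sum_{|j-i_0|\le L}|\hat Q_j|=O_p(L)=o_p(\sqrt n).
\]
So \eqref{exp} holds with $\hat W_j$ in place of $\hat Q_j/\hat v_j$, which completes the proof. \hfill$\Box$

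\section{Three standard lemmas}\label{sec5}

The results of this section are known in essence and are proved for completeness. The first uses the coupling and projection method of \cite{wu05,wu07}.

\begin{lemma}\label{lemmax}
Every $p$-regular array satisfies \eqref{max}. Under (A1), (A3) and (A4), and for every fixed integer $k$, the array $e_{j+k}$ is $\iota$-regular and the array $e_je_{j+k}-\E e_je_{j+k}$ is $\iota/2$-regular.
\end{lemma}

\begin{proof}
For martingale differences $D_j$ and $p\ge2$, the inequalities of Doob, Burkholder and Minkowski give $\|\M[D_j]\|_p\le C(\sum_j\|D_j\|_p^2)^{1/2}$ [see \cite{hall}, Chapter 2]. The tail $\sigma$-field of the innovations is trivial, so $X_j=\sum_{l\ge0}\pp_{j+k-l}X_j$. Apply the inequality to $D_j=a_j\pp_{j+k-l}X_j$ and sum over $l$ to obtain \eqref{max}.

If $X'$ arises from $X$ by replacing $\varepsilon_i$ with an independent copy, then $\pp_iX=\E(X-X'|\FF_i)$. Consequently,
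\begin{equation}\label{couple}
\|\pp_iX\|_\iota\le\|X-X'\|_\iota,\qquad\|\pp_i(XV)\|_{\iota/2}\le\|X-X'\|_\iota\|V\|_\iota+\|X\|_\iota\|V-V'\|_\iota .
\end{equation}
The remaining claims now follow from (A3) and (A4).
\end{proof}

For the second lemma let $I\subset\{1,\dots,n\}$ be an interval of at least $3h$ indices and let $j\in I$. We denote by $w_s$ the weights of the local linear fit at $t_j$ with bandwidth $h/n$, based on the indices in $I$. Its \emph{window} is $A=\{s\in I:|s-j|\le h\}$.

\begin{lemma}\label{lemw}
Assume (K) and let $h$ be large. Then $|w_s|\le Ch^{-1}\one_A(s)$ and $\sum_sw_s=1$. If $\phi$ is continuous on the interval spanned by $\{t_s:s\in I\}$ and twice differentiable in its interior, then
\begin{equation}\label{bias}
\Big|\sum_sw_s\phi(t_s)-\phi(t_j)\Big|\le C(h/n)^2\sup|\ddot\phi| .
\end{equation}
If $w'_s$ and $A'$ belong to a second pair $(I',j')$, then
\begin{equation}\label{wdiff}
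|w_s-w'_s|\le C\,\frac{|j-j'|+|A\triangle A'|}{h^2}\,\one_{A\cap A'}(s)+\frac Ch\,\one_{A\triangle A'}(s).
\end{equation}
In particular, \eqref{w2} holds for all $j,j'$ in a common interval $I$.
\end{lemma}

\begin{proof}
With $x_s=(s-j)/h$ the normal equations give
\[
w_s=\frac1h(1,0)\,\Gamma^{-1}z(x_s)K(x_s)\one_A(s),\qquad\Gamma=\frac1h\sum_{s\in A}K(x_s)z(x_s)z(x_s)^T .
\]
The Riemann sum $\Gamma$ is within $O(1/h)$ of the integral of $Kzz^T$ over $[-y,1]$ or $[-1,y]$, for some $y\in[0,1]$. By (K) and compactness, $\Gamma^{-1}$ is uniformly bounded, which gives the bound for $|w_s|$. Moreover $\sum_sw_sz(x_s)^T=(1,0)$, so that \eqref{bias} follows from Taylor's formula.

The functions $Kz$ and $Kzz^T$ are bounded and Lipschitz continuous on $[-1,1]$. Hence $\Gamma-\Gamma'$, and with it $\Gamma^{-1}-\Gamma'^{-1}$, is $O((|j-j'|+|A\triangle A'|)/h)$. This proves \eqref{wdiff}. For $I=I'$ we have $|A\triangle A'|\le2|j-j'|$, so squaring and summing \eqref{wdiff} gives the second bound in \eqref{w2} for $|j-j'|\le h$. The case $|j-j'|>h$ and the first bound follow from $|w_s|\le Ch^{-1}\one_A(s)$.
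\end{proof}

Versions of the last lemma appear in \cite{zhou13}, \cite{drw} and \cite{mies}. The proof uses the decomposition of \cite{gordin}. By (A1), (A3), (A4) and \eqref{couple}, the lemma applies with $p=\iota/2$ to $G^2$ and to the filter \eqref{filter}.

\begin{lemma}\label{lemclt}
Suppose that $\sup_t\|\pp_0H(t,\FF_l)\|_p\le C\chi^l$ for some $p>2$ and all $l\ge0$, and that $t\mapsto H(t,\FF_0)$ is continuous in $\mathcal L_2$ except at finitely many points. Put $X_j=H(t_j,\FF_j)-\E H(t_j,\FF_j)$. Then $n^{-1/2}\sum_{j\le nt}X_j$ converges weakly to $U_H(t)$ in $D[0,1]$.
\end{lemma}

\begin{proof}
Set $X_j=0$ for $j>n$. Then $X_j=D_j+R_{j-1}-R_j$, where
\[
D_j=\sum_{l\ge0}\pp_jX_{j+l},\qquad R_j=\sum_{l\ge1}\E(X_{j+l}|\FF_j).
\]
Both sequences are bounded in $\mathcal L_p$, so $\E\max_j|D_j|$ and $\E\max_j|R_j|$ are $O(n^{1/p})=o(\sqrt n)$. We may therefore replace $X_j$ by the martingale differences $D_j$. For martingale differences with $\E\max_j|D_j|=o(\sqrt n)$, Theorem 7.1.4 of \cite{ek} gives the asserted convergence provided that
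\begin{equation}\label{qv}
\frac1n\sum_{j\le nt}D_j^2\to\int_0^t\kappa_H^2(u)\,du\quad\text{in probability for every }t\in[0,1].
\end{equation}

For fixed $u$ the sequence $D_j(u)=\sum_{l\ge0}\pp_jH(u,\FF_{j+l})$ is stationary and ergodic. Orthogonality of the projections gives $\E D_j(u)^2=\kappa_H^2(u)$. If $u\in(0,1)$ is a continuity point and $j/n\to u$, then $\|D_j-D_j(u)\|_2\to0$ by dominated convergence in the sum over $l$. For $V_{n,m}(u)=m^{-1}\sum_{i=1}^mD^2_{\lfloor nu\rfloor+i}$ the $\mathcal L_1$ ergodic theorem thus yields
\[
\lim_{m\to\infty}\lim_{n\to\infty}\E|V_{n,m}(u)-\kappa_H^2(u)|=0 .
\]
These expectations are uniformly bounded, so the same holds for their integrals over $u\in(0,t)$. Finally, $\int_0^tV_{n,m}(u)\,du$ differs from the left-hand side of \eqref{qv} by $O(m/n)$ in $\mathcal L_1$. This proves \eqref{qv}.
\end{proof}

\end{document}
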